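# A Short Proof of Nazareth's Convergence Theorem for the Cyclic Jacobi Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nazareth showed that the cyclic Jacobi method for a real symmetric matrix, with angles in $[-\pi/4,\pi/4]$, converges to a diagonal matrix for every ordering in a recursively defined class. We give a short, self-contained proof in which estimates of individual matrix elements are replaced by an argument about subspaces on which a bilinear form vanishes. The proof applies to a somewhat larger class of orderings.

## 1. INTRODUCTION

The difficulty in proving convergence of a cyclic Jacobi method is that the rotations move the off-diagonal elements about, so that a large element might always avoid being annihilated. Forsythe and Henrici [1] excluded this for the orderings by rows and by columns, with angles in a closed subinterval of $(-\pi/2,\pi/2)$. Hansen [2] carried convergence over to equivalent orderings. Nazareth [3] proved convergence for a class $\mathcal C$ of orderings obtained by repeatedly splitting the set of indices. His proof, the only one known to us for the whole class, follows a large element through a cycle by means of five lemmas and four families of constants.

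Other proofs also rest on explicit estimates. Henrici and Zimmermann [4] bounded the norms of linear operators associated with a cycle. Hari and Begović Kovač [5, 6] extended that approach to their generalized serial orderings. Their basic case [6, Theorem 3.1] consists of the members of $\mathcal C$ in which every split detaches the last index.

Here we prove Nazareth's theorem without such estimates. By compactness, it is enough to consider a cycle in which every element is already zero when its turn comes. Each rotation then takes place in a plane on which a fixed bilinear form vanishes, and a short induction shows that the form vanishes everywhere.

The treatment of the angles as free parameters comes from [4], reversal of orderings is used in [5], and compactness is a standard device. Our Lemmas 1 and 2 are exact counterparts of Lemmas 4 and 5 of [3], with "zero" in place of "small". What we believe to be new is their formulation in terms of subspaces and the resulting proof of Lemma 1. No result of the cited papers is assumed.

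Section 2 recalls the method, Sec. 3 describes the orderings, and Sec. 4 contains the proof.

## 2. THE JACOBI ITERATION

Let $A$ be a real symmetric matrix of order $n\ge2$, and put $N=n(n-1)/2$. A rotation $U$ on the pair $(i,j)$, $i<j$, through the angle $\phi$ agrees with the identity except that

$$
u_{ii}=u_{jj}=\cos\phi,\qquad u_{ij}=-u_{ji}=\sin\phi .
$$

An *ordering* lists each of the $N$ pairs once. The cyclic Jacobi method passes through this list repeatedly, each pass being a *cycle*, and forms

$$
A_0=A,\qquad A_{k+1}=U_kA_kU_k^\top. \tag{1}
$$

Here $U_k$ is the rotation on the current pair $(i,j)$ whose angle satisfies

$$
\tan 2\phi_k=\frac{2a^{(k)}_{ij}}{a^{(k)}_{ii}-a^{(k)}_{jj}},\qquad |\phi_k|\le\frac\pi4, \tag{2}
$$

with $\phi_k=(\pi/4)\operatorname{sgn}a^{(k)}_{ij}$ if the denominator is zero. This choice makes $a^{(k+1)}_{ij}=0$.

Write $A_k=D_k+B_k$, where $D_k$ is diagonal and $B_k$ has zero diagonal. The $(i,j)$ element of $B_k$ is the *pivot* $p_k$. Let $\hat B_k$ be $B_k$ with its $(i,j)$ and $(j,i)$ elements set to zero, and let $\|\cdot\|$ be the Frobenius norm. We need three familiar facts (cf. Wilkinson [7]).

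**Fact 1:** *Whatever the angle of $U_k$, the matrix $U_k\hat B_kU_k^\top$ has zero diagonal and squared norm $\|B_k\|^2-2p_k^2$.*

Indeed, the $2\times2$ principal block of $\hat B_k$ on $i,j$ is zero and remains so, the other diagonal elements do not change, and $U_k$ is orthogonal.

**Fact 2:** *In the Jacobi method,*

$$
B_{k+1}=U_k\hat B_kU_k^\top. \tag{3}
$$

This follows from Fact 1, because (2) makes $U_k(A_k-\hat B_k)U_k^\top$ diagonal. The latter matrix is therefore $D_{k+1}$.

**Fact 3:** *In the Jacobi method, $\|D_{k+1}-D_k\|\le\|B_k\|$.*

To see this, compare diagonal elements in $D_{k+1}U_k=U_k(A_k-\hat B_k)$. The elements $i$ and $j$ of the diagonal change by $\pm p_k\tan\phi_k$, the others are unchanged, and $|\tan\phi_k|\le1$.

## 3. THE CLASS OF ORDERINGS

### 3.1. Definition

In lists of pairs we identify $(i,j)$ with $(j,i)$, and juxtaposition denotes concatenation.

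Let $I$ and $J$ be disjoint non-empty sets of indices. A *rectangle list* for $(I,J)$ is a list obtained by the following rules.

(a) If $I=\{i\}$ and $J=\{j\}$, take the single pair $(i,j)$.

(b) Split $J$ into non-empty sets $J_1,J_2$ and take $L_1L_2$, where $L_1$ and $L_2$ are rectangle lists for $(I,J_1)$ and $(I,J_2)$.

(c) Proceed as in (b), but split $I$ instead of $J$.

These rules are symmetric, so a rectangle list for $(I,J)$ read backwards is a rectangle list for $(J,I)$.

A *recursive ordering* of a non-empty index set $G$ is the empty list if $G$ has one member. Otherwise it is a list

$$
HLT,
$$

where $G$ is split into non-empty sets $I$ and $J$, the lists $H$ and $T$ are recursive orderings of $I$ and $J$ respectively, and $L$ is a rectangle list for $(I,J)$.

Nazareth's class $\mathcal C$ [3, Procedure P] is obtained from $G=\{1,\dots,n\}$ under two restrictions at every level. First, the members of $I$ precede those of $J$. Second, $L$ runs through $I\times J$ one row at a time or one column at a time, the order of the rows (or columns) and the order within each being arbitrary. Such an $L$ is a rectangle list: split off the rows (or columns) one by one, and then split each into single pairs. Thus *every member of $\mathcal C$ is a recursive ordering*.

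### 3.2. Example

Take $I=\{1,2\}$ and $J=\{3,4,5\}$, and use (b) with $J_1=\{3\}$ and $J_2=\{4,5\}$. One recursive ordering is

$$
\underbrace{(1,2)}_{H}\ \ \underbrace{(2,3),(1,3)}_{L_1}\ \ \underbrace{(1,4),(1,5),(2,5),(2,4)}_{L_2}\ \ \underbrace{(3,4),(4,5),(3,5)}_{T}.
$$

Here $L=L_1L_2$ begins with a column and continues by rows, which Procedure P does not allow.

## 4. PROOF OF CONVERGENCE

### 4.1. Summary

We shall allow arbitrary angles in $[-\pi/4,\pi/4]$ in the recurrence (3). By Fact 1, a cycle fails to reduce $\|B_k\|$ only if all its pivots are zero. In that case the matrices $B_k$ represent one bilinear form in a succession of bases. Lemmas 1 and 2 show that for a recursive ordering this form is zero. Lemma 3 deduces a uniform reduction in each cycle, and the theorem follows from Fact 3.

### 4.2. Notation

Fix a symmetric bilinear form $\beta$ on $\mathbb R^n$. Call a subspace $X$ *null* (or totally isotropic) if $\beta(x,y)=0$ for all $x,y\in X$. Subspaces of a null space are null, and by bilinearity,

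$$
X+Y,\ \ X+Z,\ \ Y+Z\ \text{ null}\quad\Longrightarrow\quad X+Y+Z\ \text{ null}. \tag{4}
$$

A *run* along a list of pairs starts with a basis $v_1,\dots,v_n$. For each pair $(i,j)$ in turn it makes the replacement

$$
(v_i,v_j)\ \longleftarrow\ (v_i\cos\phi+v_j\sin\phi,\ -v_i\sin\phi+v_j\cos\phi),
$$

where $\phi$ may vary from step to step and $\cos\phi\ne0$. The run is *null* if $\beta(v_r,v_r)=0$ for all $r$ at all times, and at each step the plane spanned by the two vectors being rotated is null.

Any consecutive part of a null run is a null run. So is a null run performed backwards, since the planes are the same and the angles merely change sign.

For an index set $K$, let $V_K$ and $V'_K$ be the spans of $\{v_r:r\in K\}$ before and after the run under discussion. A step does not change this span if both of its indices, or neither, belong to $K$.

The first lemma carries the main idea. It joins a null space known at the beginning of a rectangle list to one known at the end.

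**Lemma 1.** *For a null run along a rectangle list for $(I,J)$, suppose that $V_I$ and $V'_J$ are null. Then $V_I+V'_J=V_{I\cup J}$, and this space is null.*

**Proof.** We use induction on the length of the list. For a single pair, the old $v_i$ and the new $v_j$ span the plane of rotation because $\cos\phi\neq0$, and this plane is null.

Since $V'_{I\cup J}=V_{I\cup J}$, the statement is unchanged if we reverse the run and interchange $I$ and $J$. We may therefore assume that the list is $L_1L_2$, formed by rule (b).

Let $W$ be the span of the vectors indexed by $I$ at the moment between $L_1$ and $L_2$. At that moment the vectors indexed by $J_1$ span $V'_{J_1}$, since $L_2$ does not touch them. Those indexed by $J_2$ span $V_{J_2}$, since $L_1$ does not touch them.

The spaces $V'_{J_1}$ and $V'_{J_2}$ lie in $V'_J$ and so are null. By the induction hypothesis for $L_1$,

$$
V_I+V'_{J_1}=V_{I\cup J_1}=W+V'_{J_1}\quad\text{is null}. \tag{5}
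$$

In particular $W$ is null. Hence, by the induction hypothesis for $L_2$,

$$
W+V'_{J_2}=W+V_{J_2}\quad\text{is null}. \tag{6}
$$

Using (5), then (6), then (5) again, we obtain

$$
V_I+V'_J=W+V'_{J_1}+V'_{J_2}=W+V'_{J_1}+V_{J_2}=V_{I\cup J}.
$$

The pairwise sums of $W$, $V'_{J_1}$ and $V'_{J_2}$ are null by (5), (6) and the hypothesis on $V'_J$. By (4), the sum of all three is null. $\square$

In an ordering $HLT$, the lists $H$ and $T$ supply exactly the two hypotheses needed for $L$.

**Lemma 2.** *For a null run along a recursive ordering of $G$, the space $V_G$ is null.*

**Proof.** We use induction on the size of $G$. If $G=\{r\}$, the assertion is that $\beta(v_r,v_r)=0$.

Otherwise the ordering is $HLT$. By the induction hypothesis for $H$, the vectors indexed by $I$ span a null space before $H$. As $H$ preserves this span, it is null when $L$ begins. By the induction hypothesis for $T$, the vectors indexed by $J$ span a null space when $T$ begins, that is, when $L$ ends. Lemma 1 now shows that the vectors indexed by $G$ span a null space when $L$ begins, and this span is $V_G$. $\square$

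We now return to matrices. In the next lemma the angles need not satisfy the equation in (2).

**Lemma 3.** *There is a number $\rho\in(0,1)$, depending only on $n$, with the following property. Let $B_0$ be symmetric with zero diagonal. Define $B_1,\dots,B_N$ by (3), using a recursive ordering of $\{1,\dots,n\}$ and any angles in $[-\pi/4,\pi/4]$. Then $\|B_N\|\le\rho\|B_0\|$.*

**Proof.** By Fact 1, every $B_k$ has zero diagonal and $\|B_N\|\le\|B_0\|$. Suppose that equality holds. Then all the pivots are zero, so

$$
B_k=Q_kB_0Q_k^\top,\qquad Q_k=U_{k-1}\cdots U_0,
$$

with $Q_0$ the identity. Put $\beta(x,y)=xB_0y^\top$ for row vectors $x,y$. The rows $v_1,\dots,v_n$ of the successive $Q_k$ form a run, and at time $k$ the $(r,t)$ element of $B_k$ is $\beta(v_r,v_t)$. Since the diagonal elements and the pivots are zero, the run is null. By Lemma 2, $\mathbb R^n$ is null, which means that $B_0=0$.

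For a fixed ordering, $\|B_N\|$ is a continuous function of $B_0$ and the angles. We have just shown that it is less than $1$ throughout the compact set

$$
\|B_0\|=1,\qquad |\phi_k|\le\pi/4\quad(0\le k<N).
$$

Its maximum there is thus less than $1$. There are finitely many orderings, so a single $\rho\in(0,1)$ bounds all these maxima. For fixed angles $B_N$ is linear in $B_0$, and the lemma follows by scaling. $\square$

We can now prove Nazareth's theorem.

**Theorem 1.** *Let $A$ be a real symmetric matrix, and let $A_k$ be generated by (1) and (2) with a recursive ordering of $\{1,\dots,n\}$, in particular with any ordering in $\mathcal C$. Then $A_k$ converges to a diagonal matrix whose diagonal elements are the eigenvalues of $A$.*

**Proof.** Facts 1 and 2, with Lemma 3 applied to each cycle, give

$$
\|B_k\|\le\rho^{\lfloor k/N\rfloor}\|B_0\|.
$$

Hence $B_k\to0$, and by Fact 3 the series $\sum_k\|D_{k+1}-D_k\|$ converges. Thus $A_k=D_k+B_k$ tends to a diagonal matrix. Every $A_k$ has the characteristic polynomial of $A$, and therefore so does the limit. $\square$

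We close with three remarks. First, the proof allows a different recursive ordering in each cycle. It also allows any annihilating angles with $|\phi_k|\le\theta$, for a fixed $\theta<\pi/2$; then $\rho$ depends on $\theta$ as well as $n$, and Fact 3 acquires a factor $\tan\theta$. Second, the convergence is geometric, but compactness gives no numerical value for $\rho$. For the orderings they treat, the estimates in [3, 4, 6] do supply one. Finally, Mascarenhas [8] has shown that the diagonal converges for every ordering. We did not need that result, because here the norms $\|B_k\|$ are summable.
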